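# Wasserstein over Wasserstein in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein-over-Wasserstein (WoW) distance between two collections of $N$ point clouds is defined through $N^2$ inner transport problems. This cost has motivated sliced substitutes, which are fast but can be far from WoW. We show that WoW itself can be approximated in almost the time needed to read the input. Consider clouds of $n$ points in $\{1,\dots,\Delta\}^d$ and put $S=Nnd\Delta$. For every $p\ge1$ and $\varepsilon>0$, a randomized algorithm computes the WoW distance of order $p$, together with a coupling, up to a factor $O(\log\log S)$ in time $O(Nnd\,S^\varepsilon)$. By comparison, every Hilbertian distance on meta-measures loses a factor of order $\sqrt{\log S}$ in the worst case. We also obtain $O(\log\log S)$-approximate nearest neighbor search for every $p$-Wasserstein distance, with query time $O(nd\,S^\varepsilon)$. The proof uses the convexity of transport costs along mixtures to encode a Wasserstein ball by probability vectors, and then hashes these vectors.

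## 1 Introduction and Related Work

A collection of shapes, a labeled dataset and a document made of topics can each be modeled as a *meta-measure*: a probability measure whose atoms are probability measures (Yurochkin et al., 2019; Alvarez-Melis and Fusi, 2020). The reference distance between such objects is WoW, the transport distance whose ground metric is again a Wasserstein distance. Two meta-measures with $N$ clouds of $n$ points in dimension $d$ are described by $O(Nnd)$ numbers. Their outer cost matrix has $N^2$ entries, each of which is a transport problem. We ask how well WoW can be approximated in time close to $Nnd$.

**Sliced distances for meta-measures.** The usual approach replaces WoW by a cheaper quantity. Examples use moment projections (Nguyen et al., 2025), Busemann functions (Bonet et al., 2025) or double slicing (Piening and Beinert, 2026). Our starting point is the vertical sliced Wasserstein (VSW) distance of Akbari et al. (2026). It is built from the projections $P_f(\mu)=\int f\,d\mu$, which they call *vertical* because they are affine along mixtures. They prove that $\mathrm{VSW}_2$ is a Hilbertian metric for weak convergence, and they observe that it tracks WoW in experiments. In the worst case, however, Wasserstein spaces are far from Hilbertian (Khot and Naor, 2006; Andoni, Naor and Neiman, 2018).

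**Nearest neighbors in Wasserstein space.** To avoid the full cost matrix, one must find close pairs of clouds without examining all pairs. For $p=1$, embeddings into $\ell_1$ do this with a polylogarithmic loss (Charikar, 2002; Indyk and Thaper, 2003; Andoni, Indyk and Krauthgamer, 2008). Jayaram et al. (2024) reduced the loss to $\tilde O(\log n)$, with running times polynomial in $n$. Smaller factors were obtained in the plane using superpolynomial space (Andoni, Do Ba, Indyk and Woodruff, 2009). These methods use the fact that $\mathrm W_1$ comes from a norm. For $p>1$, including the standard case $p=2$, we know of no published method that achieves even a polylogarithmic factor with polynomial space and query time $N^\varepsilon\mathrm{poly}(n,d)$.

**We introduce vertical codes**, which keep the mixture structure behind VSW but adapt to the data. A code is a probability vector that records how the mass of a reference cloud is displaced. Each cloud $\mu$ defines a penalty $\Phi_\mu$ on codes. This penalty is convex in the code for every $p$, and Lipschitz in $\mu$ near the reference cloud. Adding an entropy term therefore selects a code that varies stably with $\mu$. We then prove a dichotomy: either half of the clouds lie in a ball of half the radius, or sampling from their codes splits them efficiently. Our contributions are:

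1. An **almost-linear-time algorithm for WoW** of every order $p$ and in every dimension, with approximation factor $O(\log\log S)$. It returns a coupling as well as a value.
2. A **nearest neighbor structure for every $\mathrm W_p$** with the same factor, whose query time is almost linear in the size of one cloud. When $N,d,\Delta$ are polynomial in $n$, the factor is $O(\log\log n)$.
3. A **convex chart for Wasserstein balls**, evaluated by one sparse flow computation, on which both results rest.

The closest earlier result is that of Jayaram et al. (2024). Combined with the reduction from transport to near neighbors and minimum-cost flow (see Andoni, Paez, Singal and Zhang, 2026), it gives a factor $\tilde O(\log n)$ for $p=1$ in time $N^{1+\varepsilon}\mathrm{poly}(n,d)$. We use a form of that reduction in our last step. Beretta and Rubinstein (2024) give an additive approximation for general ground costs in slightly subquadratic time.

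Several other ingredients are borrowed. Describing a cloud by displacements from a reference is the idea of linearized transport (Wang et al., 2013). Alternating between dense balls and random partitions comes from data-dependent hashing (Andoni and Razenshteyn, 2015; Andoni, Naor, Nikolov, Razenshteyn and Waingarten, 2018). Our update of the prior is a step of the rate–distortion algorithm of Blahut (1972). Guessing a neighbor's hash at a cost governed by entropy follows Panigrahy (2006).

## 2 Background and standing assumptions

**Spaces.** Fix $p\in[1,\infty)$ and let $\Omega=\{1,\dots,\Delta\}^d$ carry the Euclidean distance. We write $\mathrm W_p$ for the Wasserstein distance on $\mathcal P(\Omega)$ and $\Pi$ for sets of couplings. For $\mathbb P,\mathbb Q\in\mathcal P(\mathcal P(\Omega))$,
$$
\mathbb W_p^p(\mathbb P,\mathbb Q)=\min_{\Gamma\in\Pi(\mathbb P,\mathbb Q)}\int \mathrm W_p^p(\mu,\nu)\,d\Gamma(\mu,\nu).
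$$

**Assumption 1.** Let $S=\max(16,Nnd\Delta)$. A *cloud* is a probability measure on $\Omega$ with at most $n$ atoms. Input meta-measures are supported on at most $N$ clouds. The weights of each cloud, and of each meta-measure, have a common denominator at most $S$.

Uniform weights satisfy this assumption. Real arithmetic, rounding, elementary functions and draws of standard random variables have unit cost. Logarithms are natural.

**Dimension reduction.** We use a constant-distortion form of the lemma of Johnson and Lindenstrauss (1984).

**Lemma 2.1.** *For each $\gamma\in(0,1)$ there is $K=K(\gamma)\ge1$ with the following property. Let $k=\lceil\gamma\log S\rceil$, and let $G$ be a $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries. For any set of at most $2S$ points, with probability at least $1-4S^{-4}$, the map $G$ changes every pairwise distance by a factor in $[1/K,K]$.*

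We write $O^*(X)$ for a quantity at most $C(p,\gamma)S^{c\gamma}X$, where $c$ is an absolute constant. This notation absorbs powers of $\log S$ and factors $S^{o(1)}$.

**Entropy and correlated sampling.** For probability vectors, $\mathrm{KL}(w\|v)=\sum_j w_j\log(w_j/v_j)$. Pinsker's inequality reads $\|w-v\|_1^2\le2\,\mathrm{KL}(w\|v)$. The next lemma is a variant of the Poisson matching lemma of Li and Anantharam (2021).

**Lemma 2.2.** *Let $w,v$ be positive probability vectors, and let $(E_j)$ be independent standard exponential variables. Then $j^*=\arg\min_j E_j/w_j$ has law $w$. If $\mathsf r$ is the rank of $j^*$ when the indices are sorted by increasing $E_j/v_j$, then*
$$
\mathbb E\log\mathsf r\le \mathrm{KL}(w\|v)+\sqrt{2\,\mathrm{KL}(w\|v)}.
$$

**Minimum-cost flow.** Consider a network with $E$ arcs whose demands, capacities and costs are integers bounded by $U$ in absolute value. An exact minimum-cost flow can be found with high probability in time $E^{1+o(1)}\log^2U$ (Chen et al., 2022). Shortest paths with possibly negative integer lengths can be found within the same time (Bernstein et al., 2022).

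Applying the second result to the residual network gives *potentials* $\varphi$ such that $\varphi(b)-\varphi(a)\le\mathrm{cost}(a,b)$ on every residual arc. These certify optimality. We repeat each computation until it is certified, so its answer is always correct. In our instances $E$, $U$ and the number of calls are polynomial in $S$. Hence, except with probability $S^{-3}$, every call takes time $O^*(E)$. Running times below are stated on this event.

## 3 Our method: Vertical codes

**Theorem 3.1.** *For every $p\in[1,\infty)$ and $\varepsilon>0$ there are a constant $C=C(p,\varepsilon)$ and a randomized algorithm with the following property. Given $\mathbb P,\mathbb Q$ satisfying Assumption 1, with probability at least $1-1/S$ it stops within time $C\,Nnd\,S^\varepsilon$ and returns $\Gamma\in\Pi(\mathbb P,\mathbb Q)$ and a number $V$ such that*
$$
\mathbb W_p(\mathbb P,\mathbb Q)\le\Big(\int \mathrm W_p^p\,d\Gamma\Big)^{1/p}\le V\le C\log\log S\cdot\mathbb W_p(\mathbb P,\mathbb Q).
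$$

If the coordinates have $O(\log(Nnd))$ bits, the running time can thus be made $(Nnd)^{1+\varepsilon}$ for any $\varepsilon>0$.

**Theorem 3.2.** *For every $p\in[1,\infty)$ and $\varepsilon>0$ there are $C=C(p,\varepsilon)$ and a randomized data structure for clouds $\mu_1,\dots,\mu_N$ with the following property. For each fixed query cloud $\nu$, with probability at least $1-1/S$, preprocessing takes time $C\,Nnd\,S^\varepsilon$, the query takes time $C\,nd\,S^\varepsilon$, and the returned index $i$ satisfies*
$$
\mathrm W_p(\mu_i,\nu)\le C\log\log S\cdot\min_j \mathrm W_p(\mu_j,\nu).
$$

No Hilbertian distance has such a guarantee, whatever its computational cost. This applies to $\mathrm{VSW}_2$ with any kernel. The following is the construction of Khot and Naor (2006), written for our inputs.

**Proposition 3.3.** *Let $d$ be even and large, and let $N=1$, $n=2^{d/2}$, $\Delta=2$. If a Hilbertian distance $D$ satisfies $\mathbb W_p\le D\le \Lambda\,\mathbb W_p$ on all inputs of Assumption 1, then $\Lambda\ge\frac1{10}\sqrt{\log S}$.*

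In the rest of this section, all points have been mapped to $\mathbb R^k$ by Lemma 2.1, and its conclusion holds for them. We keep the word *cloud* for the images. Put
$$
H=KS,\qquad r_1=\frac1{KS^2},\qquad \omega=10^{-5},\qquad \theta=260^{-p}.
$$
Any two points of these clouds are within distance $H$. Two distinct clouds differ on a mass of at least $S^{-2}$, so their distance is at least $r_1$.

### 3.1 Convex charts of Wasserstein balls

Fix a center cloud $\xi=\sum_i\xi_i\delta_{z_i}$ and a radius $R\ge r_1$. The *scales* are $s=\omega R,\,2\omega R,\,4\omega R,\dots$, up to the first that is at least $H$. For each scale let $\mathbb L_s=(2\omega s/\sqrt k)\,\mathbb Z^k$. Every point of $\mathbb R^k$ is within $\omega s$ of this lattice.

**Definition 3.4.** A *symbol* of the chart $(\xi,R)$ is a triple $j=(i,s,y)$ with $y\in\mathbb L_s$ and $|y-z_i|\le2s$. We write $i_j,s_j,y_j$ for its entries and set
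$$
a_j=\Big(\frac{s_j}{16R}\Big)^p.
$$
The *labels* are the symbols and one idle label $\star$. A *code* is a probability vector on the labels.

A *routing* of a cloud $\mu$ is a probability measure $\pi$ on pairs $(j,x)$, with $j$ a symbol, under which $i_j$ has law $(\xi_i)$ and $x$ has law $\mu$. Write $\pi_j$ for the total mass of symbol $j$. The *penalty* of a code $w$ is
$$
\Phi_\mu(w)=\min_\pi\Big\{\sum_{j\ne\star}|a_j\pi_j-w_j|+R^{-p}\int|x-y_j|^p\,d\pi\Big\},\tag{1}
$$
where the minimum is over routings of $\mu$.

A symbol is an instruction to move mass from $z_i$ to $y$. A code records the transport *cost* spent on each instruction. This weighting lets the $\ell_1$ distance between codes control $\mathrm W_p$, even when a very small mass travels very far.

**Lemma 3.5.** *For all clouds $\mu,\nu$ and codes $w$:*

1. *$\Phi_\mu$ is nonnegative, convex and $1$-Lipschitz for $\|\cdot\|_1$.*
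2. *If $\mathrm W_p(\mu,\xi)\le R$, then $\min\Phi_\mu\le\theta/100$.*
3. *If $\mu,\nu$ are within $2R$ of $\xi$, then $\Phi_\mu,\Phi_\nu\le2$ and $\|\Phi_\mu-\Phi_\nu\|_\infty\le2p\,\mathrm W_p(\mu,\nu)/R$.*
4. *If $\Phi_\mu(w)\le\theta$ and $\Phi_\nu(w)\le\theta$, then $\mathrm W_p(\mu,\nu)\le R/2$.*
5. *$\mathrm W_p(\nu,\xi)\le33R\,\Phi_\nu(\delta_\star)^{1/p}$.*

**Lemma 3.6.** *Every chart has at most $M=O^*(n)$ labels and can be built in time $O^*(n)$. Given a cloud $\mu$, a code $w$ and a tolerance $\tau\ge S^{-O(1)}$, one can compute in time $O^*(n)$ an affine function $\lambda(u)=b+\langle g,u\rangle$ such that*
$$
\|g\|_\infty\le1,\qquad \lambda\le\Phi_\mu\ \text{ on all codes},\qquad \lambda(w)\ge\Phi_\mu(w)-\tau.
$$

### 3.2 Stability and information

Fix a constant $\eta\in(0,\theta/50]$, to be chosen in Section 3.3. For a positive code $q$, called the *prior*, and for $1\le\beta\le S^{O(1)}$, define
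$$
F_\mu(u)=\mathrm{KL}(u\|q)+\beta\,\Phi_\mu(u).
$$

**Lemma 3.7.** *With $\lceil64\beta^4/\eta^2\rceil$ calls to Lemma 3.6, one can compute positive codes $w^\mu$ and $v^\mu$ such that*
$$
F_\mu(u)\ge F_\mu(w^\mu)+\mathrm{KL}(u\|v^\mu)-\eta\qquad\text{for every code }u.\tag{2}
$$
*If $\mu,\nu$ are within $2R$ of $\xi$ and the same $q,\beta$ are used for both, then*
$$
\mathrm{KL}(w^\mu\|v^\nu)\le4p\beta\,\mathrm W_p(\mu,\nu)/R+2\eta.\tag{3}
$$

We call $w^\mu$ the *encoding* and $v^\mu$ the *prediction* of $\mu$ for $(q,\beta)$. Stored clouds will be hashed with their encodings. A query will use its prediction to guess the hashes of its neighbors.

Let $\mathcal A$ be a nonempty finite family of clouds within distance $R$ of $\xi$, and write $\operatorname{avg}$ for the uniform average over it. Take $M\ge3$ and set
$$
L=\big\lceil\log_2(100\log M/\theta)\big\rceil=O(\log\log S).
$$
Start with the uniform code $q_L$. For $l=L,L-1,\dots,1$, define
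$$
w_l^\mu=\text{the encoding of }\mu\text{ for }(q_l,2^l),\qquad q_{l-1}=\operatorname{avg}w_l^\mu.\tag{4}
$$
The quantity $I_l=\operatorname{avg}\mathrm{KL}(w_l^\mu\|q_{l-1})$ is the mutual information between a uniform member $\mu$ of $\mathcal A$ and a label drawn from $w_l^\mu$.

**Proposition 3.8.** *With $J=\sum_{l=1}^L2^{-l}I_l$,*
$$
\operatorname{avg}\Phi_\mu(q_0)\le J+2\sqrt J+\theta/50+\eta.
$$

**Remark 3.9.** This explains the double logarithm. Unless one code describes most of $\mathcal A$ well, a level $l$ drawn with probability about $2^{-l}$ reveals a constant amount of information on average. By (3), level $l$ has sensitivity of order $2^l$. Each of the $L$ levels therefore contributes equally to the average sensitivity.

### 3.3 Computation

We now fix the remaining constants. Let
$$
c_0=(\theta/20)^2,\qquad \zeta=\gamma c_0/1440.
$$
Choose $\eta\in(0,\theta/50]$, depending only on $p$ and $\gamma$, so small that
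$$
\big(2+2\log(1/\zeta)\big)\big(4\eta/\theta+\sqrt{6\eta}\big)\le\zeta.\tag{5}
$$
Set
$$
A=8pL/\eta=O(\log\log S),\qquad \Psi_0=\log S+\log_2(2K^2S^3),\qquad T=\lceil8\Psi_0/c_0\rceil.
$$
Lemma 3.6 with $\tau=\eta$ gives an estimate $\widehat\Phi_\mu(w):=\lambda(w)+\eta$, which lies in $[\Phi_\mu(w),\Phi_\mu(w)+\eta]$.

Fix a search radius $r\ge r_1$. We build a random tree. Each node holds a family $\mathcal A$, a center $\xi$ and an integer height $h\ge0$. Its radius is $R=2^hAr$, and all its clouds lie within $R$ of $\xi$.

At the root, $\xi$ is any member of the family and $h$ is the smallest height with $R\ge H$. Nodes of height zero are called *groups* and are not split. Other nodes of depth less than $T$ are split by Algorithm 1, and empty children are discarded.

> **Algorithm 1** (splitting a node $(\mathcal A,\xi,h)$)
>
> 1. In the chart $(\xi,R)$, compute (4) and $\widehat\Phi_\mu(q_0)$ for all $\mu\in\mathcal A$.
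> 2. **Ball split.** If at least half of the clouds have $\widehat\Phi_\mu(q_0)\le\theta/2$, draw $t$ uniformly from $[\theta/2,\theta]$. The clouds with $\widehat\Phi_\mu(q_0)\le t$ form an inside child, centered at any one of them, with height $h-1$. The others form an outside child with center $\xi$ and height $h$.
> 3. **Hash split.** Otherwise draw $l\in\{1,\dots,L\}$ with probability proportional to $2^{-l}$, and draw independent standard exponentials $(E_j)$. Send $\mu$ to the child labeled $\arg\min_jE_j/w^\mu_{l,j}$. All children keep $\xi$ and $h$.

A query explores the branches that its neighbors are likely to have taken. Define weights on ranks by
$$
\sigma(1)=1-\zeta,\qquad \sigma(i)=\frac{\zeta}{i(i-1)}\quad(i\ge2).
$$
These sum to one.

> **Algorithm 2** (searching a tree with a cloud $\nu$)
>
> Give the root weight $1$, and visit every node of weight at least $e^{-30\zeta T}$.
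>
> 1. At a ball split, rank the inside child first if $\widehat\Phi_\nu(q_0)\le t$, and the outside child first otherwise.
> 2. At a hash split, compute the prediction $v$ of $\nu$ for $(q_l,2^l)$, and rank all labels by increasing $E_j/v_j$.
> 3. In both cases, the child of rank $i$, if it exists, receives $\sigma(i)$ times the weight of its parent.
> 4. At a group, report the group if $\widehat\Phi_\nu(\delta_\star)\le3$ in its chart.

**Proposition 3.10.** *Given at most $N$ clouds and $r\ge r_1$, one can build $O(\log^2S)$ such trees in time $O^*(Nn)$. Searching all of them with a fixed cloud $\nu$ takes time $O^*(n)$ and reports $O^*(1)$ groups. Moreover:*

1. *Every member $\mu$ of a reported group satisfies $\mathrm W_p(\mu,\nu)\le100Ar$.*
2. *Each stored cloud $\mu$ with $\mathrm W_p(\mu,\nu)\le r$ belongs to a reported group with probability at least $1-2S^{-5}$.*

To approximate WoW, we store the clouds of $\mathbb P$ at $O(\log S)$ radii and search with each cloud of $\mathbb Q$. One minimum-cost flow through the reported groups then gives the coupling. The proofs are in Appendices A and B.

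## 4 Conclusion and Future work

WoW of any order can be approximated within a doubly logarithmic factor in almost-linear time. This factor is exponentially smaller than the worst-case loss of any Hilbertian distance. The argument needs only convexity along mixtures and the triangle inequality, which is why it applies to $p>1$.

The result is theoretical. Its constants are very large, it relies on almost-linear flow algorithms, and we report no experiments. The output $V$ is neither a metric nor a differentiable loss. The algorithm also does not improve the sample complexity of WoW (Catalano and Lavenant, 2024), so VSW keeps its statistical advantage. We do not know whether a constant factor is possible in almost-linear time.

## A Background

**Proof of Lemma 2.1.** For $x\ne0$, the ratio $|Gx|^2/|x|^2$ has law $\chi_k^2/k$. The Chernoff bound for its lower tail at $t<1$, and for its upper tail at $t>1$, is $(te^{1-t})^{k/2}$. Choose $K$ so that $te^{1-t}\le e^{-12/\gamma}$ at both $t=K^{-2}$ and $t=K^2$. Each tail then has probability at most $S^{-6}$. There are at most $2S^2$ pairs of points, and a union bound concludes. ∎

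**Proof of Lemma 2.2.** The variables $E_j/w_j$ are independent exponentials whose rates sum to one. Hence $j^*$ has law $w$, and their minimum $Z$ is a standard exponential independent of $j^*$. Given $j^*=j$ and $Z$, the variables $E_i-Zw_i$, $i\ne j$, are standard exponentials.

Put $x_j=w_j/v_j$. Index $i$ precedes $j$ in the second ordering exactly when
$$
E_i-Zw_i<Z(x_jv_i-w_i).
$$
This has conditional probability at most $Z(x_jv_i-w_i)_+$. With $\delta=\frac12\|w-v\|_1$, we obtain
$$
\mathbb E[\mathsf r\mid j^*=j]\le1+\sum_i(x_jv_i-w_i)_+\le\max(1,x_j)+\delta.
$$
By Jensen's inequality, $\mathbb E\log\mathsf r\le\sum_jw_j(\log x_j)_++\delta$. Also,
$$
\sum_jw_j(\log x_j)_+=\mathrm{KL}(w\|v)+\sum_jw_j\Big(\log\frac{v_j}{w_j}\Big)_+\le\mathrm{KL}(w\|v)+\sum_j(v_j-w_j)_+.
$$
The last sum equals $\delta$, and $2\delta\le\sqrt{2\,\mathrm{KL}(w\|v)}$ by Pinsker's inequality. ∎

**Proof of Proposition 3.3.** Identify $\Omega$ with $\mathbb F_2^d$. A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. By the Gilbert–Varshamov bound, there is a subspace $C$ of dimension $d/2$ such that every nonzero vector of $C^\perp$ has Hamming weight at least $d/10$.

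Let $\mu_x$ be uniform on $x+C$. Then $\mathrm W_p(\mu_x,\mu_y)^2$ is the Hamming distance from $x+y$ to $C$. Indeed, no two points of the two cosets are closer than this, and adding a shortest representative attains it. At most $2^{0.97d}$ points are within Hamming distance $d/10$ of $C$. For independent uniform $x,y$ and large $d$, it follows that
$$
\mathbb E\,\mathrm W_p(\mu_x,\mu_y)^2\ge d/20.
$$

Let $f(x)$ be the image of $\delta_{\mu_x}$ under an isometric embedding of $D$ into a Hilbert space. The function $f$ is $C$-periodic, so its Fourier coefficients vanish outside $C^\perp$. For a uniform coordinate $i$, Parseval's identity gives
$$
\Lambda^2\ge\mathbb E\|f(x)-f(x+e_i)\|^2=\sum_u\frac{4|u|}{d}\|\hat f(u)\|^2\ge\frac15\,\mathbb E\|f(x)-f(y)\|^2\ge\frac d{100},
$$
where $|u|$ is the Hamming weight. Finally, $\log S\le d$ for large $d$. ∎

## B Proofs of the Statements in Section 3

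Norms $\|\cdot\|_p$ below are taken with respect to the routing under consideration.

For a center atom $z_i$ and a point $x$ of a cloud, define the *canonical symbol* as follows. Let $s$ be the smallest scale with $s\ge|x-z_i|$, and let $y$ be a point of $\mathbb L_s$ nearest to $x$. Then
$$
s\le\max(2|x-z_i|,\omega R),\qquad |x-y|\le\omega s,\qquad |y-z_i|\le2s.\tag{6}
$$
Applying this rule to an optimal coupling of $\xi$ and $\mu$ gives the *canonical routing*. It satisfies
$$
\|s_j\|_p\le2\mathrm W_p(\mu,\xi)+\omega R,\qquad \|x-y_j\|_p\le\omega\|s_j\|_p.\tag{7}
$$
For every routing, $\sum_ja_j\pi_j=(\|s_j\|_p/16R)^p$.

**Proof of Lemma 3.5.**

*(1)* The routings of $\mu$ form a nonempty polytope. The objective in (1) is nonnegative, jointly convex in $(\pi,w)$ and $1$-Lipschitz in $w$. Minimizing over $\pi$ preserves these properties.

*(2)* The canonical routing has $\|s_j\|_p\le3R$, so $\sum_ja_j\pi_j\le1$. Put $w_j=a_j\pi_j$ and give the remaining mass to $\star$. Then $\Phi_\mu(w)\le(3\omega)^p\le\theta/100$ by (7).

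*(3)* Now the canonical routing has $\|s_j\|_p\le5R$. For every code $w$,
$$
\Phi_\mu(w)\le1+(5/16)^p+(5\omega)^p\le2,
$$
and the same holds for $\nu$.

Glue an optimal routing for $\Phi_\mu(w)$ to an optimal coupling of $\mu$ and $\nu$. The result is a routing of $\nu$ with the same masses $\pi_j$. By Minkowski's inequality, $\|x-y_j\|_p$ increases by at most $\mathrm W_p(\mu,\nu)$. For $a\ge0$ the function $t\mapsto(a+t^p)^{1/p}$ is $1$-Lipschitz on $[0,\infty)$. Exchanging $\mu$ and $\nu$, we get
$$
|\Phi_\mu(w)^{1/p}-\Phi_\nu(w)^{1/p}|\le\mathrm W_p(\mu,\nu)/R.
$$
The claim follows because $t\mapsto t^p$ is $2p$-Lipschitz on $[0,2^{1/p}]$.

*(4)* Let $\pi,\pi'$ be optimal routings for $\mu,\nu$ at $w$. Put $\tilde\mu=\sum_j\pi_j\delta_{y_j}$ and $\tilde\nu=\sum_j\pi'_j\delta_{y_j}$. From (1),
$$
\mathrm W_p(\mu,\tilde\mu)\le R\theta^{1/p},\qquad \mathrm W_p(\nu,\tilde\nu)\le R\theta^{1/p},\qquad\sum_js_j^p|\pi_j-\pi'_j|\le2\theta(16R)^p.
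$$
To couple $\tilde\mu$ and $\tilde\nu$, leave the mass $\min(\pi_j,\pi'_j)$ at $y_j$. Both routings give total mass $\xi_i$ to the symbols with $i_j=i$. The remaining masses can therefore be paired using only symbols $j,j'$ with $i_j=i_{j'}$. Such a pair satisfies $|y_j-y_{j'}|\le2s_j+2s_{j'}$. Minkowski's inequality gives
$$
\mathrm W_p(\tilde\mu,\tilde\nu)\le4\cdot16R\,(2\theta)^{1/p}\le128R\theta^{1/p}.
$$
Hence $\mathrm W_p(\mu,\nu)\le130R\theta^{1/p}=R/2$.

*(5)* Put $t=\Phi_\nu(\delta_\star)^{1/p}$. An optimal routing has $\|s_j\|_p\le16Rt$ and $\|x-y_j\|_p\le Rt$. It induces a coupling of $\xi$ and $\nu$ under which $|x-z_{i_j}|\le|x-y_j|+2s_j$. Thus $\mathrm W_p(\nu,\xi)\le33Rt$. ∎

**Proof of Lemma 3.6.**

*Step 1 (counting symbols).* Consider the points of $\mathbb L_s$ in a ball of radius $(2+\omega)s$. Their lattice cells have side $2\omega s/\sqrt k$ and lie in the concentric ball of radius $(2+2\omega)s$. The unit ball has volume at most $(2\pi e/k)^{k/2}$. So there are at most $(5/\omega)^k=O^*(1)$ such points.

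The lattice points in a ball of radius $2s$ can be listed one coordinate at a time, discarding prefixes that are already too far from the center. Each retained prefix extends, by rounding the other coordinates, to a lattice point within $(2+\omega)s$ of the center. Listing therefore takes time $O^*(1)$. There are at most $n$ center atoms and $O(\log S)$ scales, which proves the first assertion.

*Step 2 (long pairs are never used).* Formula (1) makes sense for all nonnegative vectors $w$. Suppose a routing gives mass to a pair $(j,x)$ with $t:=|x-y_j|>s_j$. Then $|x-z_{i_j}|\le3t$ and $t>\omega R$. By (6), the canonical symbol $j'$ of $(z_{i_j},x)$ has $s_{j'}\le6t$. Moving the mass to $(j',x)$ changes the objective, per unit of mass, by at most
$$
a_j+a_{j'}+R^{-p}\big((6\omega t)^p-t^p\big)\le(t/R)^p\Big(\frac1{16}+\frac6{16}+6\omega-1\Big)<0.
$$
We may therefore restrict (1) to pairs with $|x-y_j|\le s_j$.

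*Step 3 (the network).* Create a source $i$ with supply $\xi_i$ for each center atom, a middle node for each pair $(s,y)$ occurring in a symbol, and a sink with demand $\mu(\{x\})$ for each atom $x$ of $\mu$.

Each symbol $j=(i,s,y)$ gives an arc $i\to(s,y)$, on which a flow $f$ costs $|a_jf-w_j|$. When $|x-y|\le s$, add an arc $(s,y)\to x$ with unit cost $(|x-y|/R)^p$. Flows and restricted routings have the same minimum cost, by path decomposition. Step 1 shows that the network has $O^*(n)$ arcs and can be built in time $O^*(n)$.

Up to the constant $w_j$, a symbol arc is equivalent to two parallel linear arcs. One has cost $-a_j$ and capacity $w_j/a_j$. The other has cost $a_j$ and no capacity bound. The network is acyclic and carries total flow one, so capacity $2$ can stand for an absent bound.

*Step 4 (rounding).* Let $U$ be a multiple of the denominators of $\xi$ and $\mu$. Round all $a_j$ and all other unit costs up to multiples of $1/U$. Write $\tilde a_j$ and $\tilde\Phi$ for the resulting weights and minimum. Since the total flow is one, $|\tilde\Phi-\Phi_\mu|\le2/U$ everywhere.

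Round $w_j$ down to $\tilde w_j$ so that $\tilde w_j/\tilde a_j$ is a multiple of $1/U$. Then $\|w-\tilde w\|_1\le M\max_j\tilde a_j/U$. All costs are at most $S^{O(1)}$, so some $U\le S^{O(1)}$ gives
$$
4/U+2\|w-\tilde w\|_1\le\tau.
$$
After scaling, $\tilde\Phi(\tilde w)$ is an integer flow problem. Compute an optimal flow and potentials $\varphi$, and scale back.

*Step 5 (the affine minorant).* Put
$$
t_j=\varphi(s_j,y_j)-\varphi(i_j),\qquad b'=\int\varphi\,d\mu-\sum_i\xi_i\varphi(i).
$$
Arcs without a capacity bound are always residual. Hence $t_j\le\tilde a_j$, and the cost of each arc $(s,y)\to x$ is at least $\varphi(x)-\varphi(s,y)$. Along any feasible flow, the potential differences sum to $b'$. For every $u\ge0$ this gives
$$
\tilde\Phi(u)\ge b'+\sum_{j\ne\star}\min_{f\ge0}\big(|\tilde a_jf-u_j|-t_jf\big)=b'+\sum_{j\ne\star}u_j\min(1,-t_j/\tilde a_j).
$$
By complementary slackness, equality holds at $u=\tilde w$.

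Take $g_j=\min(1,-t_j/\tilde a_j)\in[-1,1]$, $g_\star=0$ and $b=b'-2/U$. Then $\lambda\le\Phi_\mu$, and
$$
\lambda(w)\ge\Phi_\mu(w)-4/U-2\|w-\tilde w\|_1\ge\Phi_\mu(w)-\tau.\qquad∎
$$

**Proof of Lemma 3.7.** We use the follow-the-leader argument for strongly convex losses (cf. Hazan et al., 2007).

Set $u_1=q$ and $\bar g_0=0$. At step $t$, apply Lemma 3.6 at $u_t$ with tolerance $\eta/(2\beta)$, obtaining $\lambda_t$ with slope $g_t$. Put
$$
\bar g_t=\frac1t\sum_{i\le t}g_i,\qquad u_{t+1,j}\propto q_je^{-\beta\bar g_{t,j}},\qquad \ell_t(u)=\mathrm{KL}(u\|q)+\beta\lambda_t(u).
$$
Then $\ell_t\le F_\mu$ and $\ell_t(u_t)\ge F_\mu(u_t)-\eta/2$.

Let $m_t$ be the minimum of $\sum_{i\le t}\ell_i$ over codes, with $m_0=0$. The definition of the iterates gives two identities:
$$
\sum_{i\le t}\ell_i(u)=m_t+t\,\mathrm{KL}(u\|u_{t+1}),
$$
$$
\ell_t(u)=\ell_t(u_t)+\mathrm{KL}(u\|u_t)+\beta\langle g_t-\bar g_{t-1},u-u_t\rangle.
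$$
Add the second to the first at time $t-1$. Pinsker's inequality and $\|g_t-\bar g_{t-1}\|_\infty\le2$ yield
$$
m_t\ge m_{t-1}+\ell_t(u_t)+\min_{x\ge0}\Big(\frac{tx^2}2-2\beta x\Big)=m_{t-1}+\ell_t(u_t)-\frac{2\beta^2}t.
$$

Stop at $t=\lceil64\beta^4/\eta^2\rceil$. Set $w^\mu=\frac1t\sum_{i\le t}u_i$ and $v^\mu=u_{t+1}$. Since $\sum_{i\le t}1/i\le2\sqrt t$ and $F_\mu$ is convex,
$$
\frac{m_t}t\ge F_\mu(w^\mu)-\frac\eta2-\frac{4\beta^2}{\sqrt t}\ge F_\mu(w^\mu)-\eta.
$$
The first identity and $F_\mu\ge\frac1t\sum_{i\le t}\ell_i$ now give (2).

For (3), apply (2) to $\nu$ at $u=w^\mu$, and then to $\mu$ at $u=w^\nu$:
$$
\begin{aligned}
\mathrm{KL}(w^\mu\|v^\nu)&\le F_\nu(w^\mu)-F_\nu(w^\nu)+\eta\\
&\le F_\mu(w^\mu)-F_\mu(w^\nu)+2\beta\|\Phi_\mu-\Phi_\nu\|_\infty+\eta\\
&\le2\beta\|\Phi_\mu-\Phi_\nu\|_\infty+2\eta.
\end{aligned}
$$
Lemma 3.5(3) finishes the proof. ∎

**Proof of Proposition 3.8.** Put $D_l=\operatorname{avg}\Phi_\mu(w_l^\mu)$ and $Y_l=2^{-l}I_l+D_l$. Since $q_{l-1}$ is the mean of the codes $w_l^\mu$,
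$$
\operatorname{avg}\mathrm{KL}(w_l^\mu\|q_l)=I_l+\mathrm{KL}(q_{l-1}\|q_l)\ge I_l.
$$
Thus (2) implies, for any family of codes $(u^\mu)$,
$$
I_l+2^lD_l\le\operatorname{avg}\big[\mathrm{KL}(u^\mu\|q_l)+2^l\Phi_\mu(u^\mu)\big]+\eta.\tag{8}
$$

For $l=L$, take the codes of Lemma 3.5(2). The prior $q_L$ is uniform, so their relative entropies are at most $\log M$. By the choice of $L$,
$$
Y_L\le2^{-L}\log M+\theta/100+2^{-L}\eta\le\theta/50+2^{-L}\eta.
$$
For $l<L$, take $u^\mu=w_{l+1}^\mu$. The right side of (8) becomes $I_{l+1}+2^lD_{l+1}+\eta$. Dividing by $2^l$ gives
$$
Y_l\le Y_{l+1}+2^{-(l+1)}I_{l+1}+2^{-l}\eta.
$$
Summing over $l$, we obtain $D_1\le Y_1\le J+\theta/50+\eta$.

Finally, Lemma 3.5(1), Pinsker's inequality and Jensen's inequality give
$$
\operatorname{avg}\Phi_\mu(q_0)\le D_1+\operatorname{avg}\|w_1^\mu-q_0\|_1\le D_1+\sqrt{2I_1}.
$$
The result follows because $I_1\le2J$. ∎

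**Proof of Proposition 3.10.** By Lemma 3.5(4), the clouds of an inside child are within $R/2$ of one another. So every node does lie in the ball given by its center and radius.

*Step 1 (each split makes progress).* Give a node the potential $\Psi=\log|\mathcal A|+h\ge0$. At the root, $2^h\le2K^2S^3$, so $\Psi\le\Psi_0$. Choose a uniform member $\mu$ of a node that is being split. We claim that passing to its child lowers $\Psi$ by at least $c_0$ in expectation.

At a ball split, the family does not grow, and the height drops with probability at least $1/2$. This proves the claim in that case.

At a hash split, more than half of the estimates exceed $\theta/2$. Hence $\operatorname{avg}\Phi_\mu(q_0)>\theta/4-\eta$, and Proposition 3.8 gives
$$
J+2\sqrt J>\theta/4-\theta/50-2\eta\ge0.19\,\theta.
$$
If $J\le c_0$, the left side would be at most $0.15\,\theta$. Therefore $J>c_0$.

Condition on the codes (4). Let $j^*$ be the label of $\mu$, and write $E=(E_j)$. The expected decrease of $\log|\mathcal A|$ is the conditional entropy $\mathsf H(j^*\mid l,E)$. The label is a function of $(\mu,l,E)$, and $\mu$ is independent of $(l,E)$. Writing $\mathsf I$ for mutual information, we get
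$$
\mathsf H(j^*\mid l,E)=\mathsf I(\mu;j^*,E\mid l)\ge\mathsf I(\mu;j^*\mid l)=\sum_l\Pr(l)\,I_l\ge J.
$$
Here we used Lemma 2.2 and $\Pr(l)\ge2^{-l}$. This proves the claim.

Now follow a uniform member of the root family down the tree. Given the tree so far and its current node, it is uniform in that node. Summing the claim over $T$ depths gives
$$
c_0T\,\Pr(\mu\text{ has not reached a group by depth }T)\le\Psi_0.
$$
So in expectation at most $1/8$ of the clouds fail to reach a group.

*Step 2 (a neighbor's path has large weight).* Fix a cloud $\mu$ of the root family with $\mathrm W_p(\mu,\nu)\le r$. At every node on its path, $R\ge Ar$, and both clouds are within $2R$ of the center. For the analysis, let the query compute its ranks along this whole path, using fresh randomness for its flow computations. Condition on the construction up to a node that is split, and let $\mathsf r$ be the rank of the child containing $\mu$.

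At a ball split, Lemma 3.5(3) shows that the estimates for $\mu$ and $\nu$ differ by at most $2p/A+\eta\le2\eta$. The threshold falls between them with probability at most $4\eta/\theta$. Thus $\mathbb E\log\mathsf r\le4\eta/\theta$.

At a hash split, $\Pr(l)\le2^{1-l}$, so $\mathbb E\,2^l\le2L$. Let $v_l^\nu$ be the prediction of the query. By (3),
$$
\mathbb E\,\mathrm{KL}(w_l^\mu\|v_l^\nu)\le8pL/A+2\eta=3\eta.
$$
Both codes are independent of $E$. Lemma 2.2 and Jensen's inequality give $\mathbb E\log\mathsf r\le3\eta+\sqrt{6\eta}$.

For every $i\ge1$,
$$
-\log\sigma(i)\le2\zeta+\big(2+2\log(1/\zeta)\big)\log i.
$$
By (5), either kind of split therefore has $\mathbb E[-\log\sigma(\mathsf r)]\le3\zeta$. The path has at most $T$ splits. By Markov's inequality, with probability at least $9/10$ all its nodes have weight at least $e^{-30\zeta T}$, and then Algorithm 2 follows it to the end.

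*Step 3 (amplification).* Work in $\lceil5\log S\rceil$ rounds. In each round, build $b=\lceil25\log S\rceil$ independent trees on the clouds still active. Deactivate every cloud that reaches a group in at least $b/2$ of them.

By Step 1 and Markov's inequality, the expected number of active clouds falls by a factor of at least $4$ per round. The probability that some cloud is still active at the end is at most $N\,4^{-5\log S}\le S^{-5}$.

Consider a round in which the cloud $\mu$ of Step 2 is active, and condition on the earlier rounds. By Hoeffding's inequality, the search loses the path of $\mu$ in at least $b/2$ trees with probability at most $e^{-0.32b}\le S^{-8}$. Over all rounds this has probability at most $S^{-5}$.

Outside these two events, the round that deactivates $\mu$ contains a tree in which $\mu$ reaches a group and the search visits that group. There $\Phi_\nu(\delta_\star)\le2$ by Lemma 3.5(3), so the group is reported. This proves (2).

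*Step 4 (reported groups are close).* A reported group has radius $Ar$ and satisfies $\Phi_\nu(\delta_\star)\le3$. By Lemma 3.5(5), its center is within $99Ar$ of $\nu$. Its members are within $Ar$ of the center, which proves (1).

*Step 5 (running time).* We have $2^L=O(\log S)$. Each encoding or prediction thus makes a polylogarithmic number of calls to Lemma 3.6 and costs $O^*(n)$. Splitting a node costs $O^*(n|\mathcal A|)$. The families at a given depth of a tree are disjoint and $T=O(\log S)$, so all the trees are built in time $O^*(Nn)$.

The weights at each depth sum to at most one. A search therefore visits at most $(T+1)e^{30\zeta T}$ nodes per tree. Since $\Psi_0\le6\log S+\log_2(2K^2)$, the choice of $\zeta$ gives
$$
e^{30\zeta T}\le C(p,\gamma)\,S^\gamma.
$$
Each visit costs $O^*(n)$, including the sorting of the labels. ∎

**Proof of Theorem 3.1.** Write $\mathbb P=\sum_i\alpha_i\delta_{\mu_i}$ and $\mathbb Q=\sum_j\alpha'_j\delta_{\nu_j}$. Apply Lemma 2.1 to all input points, in time $O(Nndk)$, and assume that its conclusion holds. Write $\mathrm W'_p$ and $\mathbb W'_p$ for the distances after projection. They are within a factor $K$ of $\mathrm W_p$ and $\mathbb W_p$.

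*Groups.* Use the radii $r=r_1,2r_1,4r_1,\dots$, up to the first that is at least $H$. At each radius, apply Proposition 3.10 to $(\mu_i)$ and search with every $\nu_j$.

Add the radius $r=0$. Its groups are the classes of identical clouds $\mu_i$, and $\nu_j$ reports the class equal to it, if there is one. These classes are found by sorting in time $O^*(Nnd)$.

For a pair $(i,j)$, let $r_{ij}$ be the smallest of these radii that is at least $\mathrm W'_p(\mu_i,\nu_j)$. Nonzero distances are at least $r_1$, so
$$
r_{ij}\le2\,\mathrm W'_p(\mu_i,\nu_j).
$$
By a union bound, with probability at least $1-2S^{-3}$, every pair $(i,j)$ has a group of search radius $r_{ij}$ that contains $\mu_i$ and is reported by $\nu_j$. Assume this as well.

*The outer flow.* Give $\mu_i$ the supply $\alpha_i$ and $\nu_j$ the demand $\alpha'_j$. Join each $\mu_i$ to every group containing it, at cost zero. Join each group of search radius $r$ to every $\nu_j$ that reports it, at cost
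$$
r_1^p\big\lceil(r/r_1)^p\big\rceil\in[r^p,2r^p].
$$
This network has $O^*(N)$ arcs. After scaling, its data are integers bounded by a polynomial in $S$. Compute a minimum-cost flow, and let $\mathcal C$ be its cost.

At each group, pair the incoming and outgoing flow greedily. Each pairing exhausts an arc, so this produces a coupling $\Gamma\in\Pi(\mathbb P,\mathbb Q)$ in time $O^*(N)$.

*The guarantee.* An optimal coupling for $\mathbb W'_p$ can be routed through the groups of search radii $r_{ij}$. Hence
$$
\mathcal C\le2^{p+1}\,\mathbb W'_p(\mathbb P,\mathbb Q)^p.
$$
By Proposition 3.10(1),
$$
\int(\mathrm W'_p)^p\,d\Gamma\le(100A)^p\,\mathcal C.
$$
Return $\Gamma$ and $V=100AK\,\mathcal C^{1/p}$. Then
$$
\mathbb W_p(\mathbb P,\mathbb Q)\le\Big(\int\mathrm W_p^p\,d\Gamma\Big)^{1/p}\le V\le400AK^2\,\mathbb W_p(\mathbb P,\mathbb Q).
$$

The total time is $O^*(Nnd)$. Choose $\gamma$ so that the exponent $c\gamma$ hidden in this bound is at most $\varepsilon$. Then $400AK^2\le C(p,\varepsilon)\log\log S$. The failure probability, including the running times of the flow computations, is at most $4S^{-4}+2S^{-3}+S^{-3}\le1/S$. ∎

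**Proof of Theorem 3.2.** Store the matrix $G$ and the groups at all radii from the preceding proof, with the same choice of $\gamma$. Given $\nu$, search the radii in increasing order and return any member $\mu_i$ of the first reported group.

Apply Lemma 2.1 to the stored points together with those of $\nu$. Let $\mu_j$ be a true nearest neighbor. By Proposition 3.10(2), except with probability $2S^{-5}$, a group is reported at some radius $r\le2\mathrm W'_p(\mu_j,\nu)$. Proposition 3.10(1) then gives
$$
\mathrm W_p(\mu_i,\nu)\le100AKr\le200AK^2\,\mathrm W_p(\mu_j,\nu).
$$
Preprocessing takes time $O^*(Nnd)$ and the query takes time $O^*(nd)$. As before, the total failure probability is at most $1/S$. ∎
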